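# Stable Matching on Compact Type Spaces with Imperfectly Transferable Utility: A Short Existence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nöldeke and Samuelson (2018) showed that stable outcomes exist in two-sided matching models with compact metric type spaces, continuous reservation utilities, and continuous, strictly decreasing utility frontiers with full range. They also showed that, when the two sides have equal mass, a pairwise stable outcome exists for any prescribed utility of any one type. We give a short proof of both statements under the same assumptions. The outcome is read off from an equilibrium of a single two-player game, with no appeal to finite markets and no limit of approximating economies. An appendix gives an alternative argument that uses no fixed-point theorem.

**Keywords:** Two-Sided Matching, Imperfectly Transferable Utility, Stability, Galois Connection, Optimal Transport

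***JEL* Classification Numbers:** C62, C78, D51.

## 1 Introduction

When utility is perfectly transferable, stable matches solve a linear program, and their existence for general type distributions follows from optimal transport duality (Gretsky, Ostroy, and Zame, 1992; Chiappori, McCann, and Nesheim, 2010). Income effects destroy the linear program. Nöldeke and Samuelson (2018), henceforth NS, show that existence survives if the type spaces are compact and the utility frontiers are continuous, strictly decreasing, and have full range. This theorem, consisting of their Proposition 6 and Corollary 5, is our subject. (Numbering refers to their version of October 29, 2017.)

The proof in NS starts from the theory of finite markets, where existence is itself a substantial result (Crawford and Knoer, 1981; Gale, 1984; Quinzii, 1984). A lemma of Demange and Gale (1985), applied with artificial reservation utilities, fixes the utility of one type. The finite utility vectors are then extended to the whole type spaces, bounded, and passed to a limit together with the matches. Greinecker and Kah (2021) and Greinecker and Vocke (2026) treat more general environments than we do, and they too transfer existence from finite markets.

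This paper works directly in the given market. Buyers choose sellers, and an auctioneer chooses prices to maximize the value of excess demand. The difficulty is that the auctioneer's strategy set must be compact, so that an equilibrium exists, and yet rich enough that the equilibrium clears the market. Two observations resolve it.

First, we shift every price schedule up or down until it just touches a fixed indifference curve of the type whose utility is prescribed. This gives that type the right utility and confines every buyer's utility to an interval known in advance. The sellers' resulting utilities therefore have a known modulus of continuity. Second, we allow the auctioneer *twice* that modulus. Starting from the sellers' utilities she can then move in every Lipschitz direction, and this forces excess demand to vanish.

The surrounding tools are borrowed. The fictitious price setter is from Arrow and Debreu (1954), and the description of choices by a joint distribution is as in Mas-Colell (1984). Equicontinuous prices are familiar from models of differentiated commodities (Jones, 1984). Replacing a function by its double conjugate is standard in optimal transport (Villani, 2009), and NS develop its non-quasilinear form. Solutions with a prescribed value at one point also appear in Trudinger (2014), for smooth generating functions on Euclidean domains. What we believe to be new is the use of the two observations above to obtain the theorem.

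Section 2 presents the model and our only lemma. Section 3 proves existence, first of pairwise stable and then of stable outcomes. Section 4 discusses the argument. The Appendix, on which nothing else depends, replaces the game by an elementary auction. No result of NS and no existence theorem for matching or transport is used anywhere.

## 2 Implementation and Stability

### 2.1 Basic Ingredients

Buyers have types in $X$ and sellers have types in $Y$. A buyer $x$ who provides utility $t$ to a seller $y$ obtains $\phi(x,y,t)$. We also call $t$ a price.

**Assumption 1.** *$X$ and $Y$ are nonempty compact metric spaces, and $\phi:X\times Y\times\mathbb R\to\mathbb R$ is continuous. For each $(x,y)$, the map $\phi(x,y,\cdot)$ is a strictly decreasing bijection of $\mathbb R$.*

Write $\psi(y,x,\cdot)$ for the inverse of $\phi(x,y,\cdot)$. Then

$$s\ge\phi(x,y,t)\iff t\ge\psi(y,x,s),\tag{1}$$

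and equality on one side is equivalent to equality on the other. Hence the sets $\{\psi<t\}$ and $\{\psi>t\}$ are open, so $\psi$ is continuous and Assumption 1 is symmetric in the two sides of the market.

A *profile* is a bounded real function on $X$ or on $Y$. The implementation maps of NS are

$$\Phi v(x)=\sup_{y\in Y}\phi(x,y,v(y)),\qquad \Psi u(y)=\sup_{x\in X}\psi(y,x,u(x)).$$

Profiles $u$ and $v$ *implement each other* if $u=\Phi v$ and $v=\Psi u$, with all suprema attained. Attainment is automatic for continuous profiles.

### 2.2 Matches and Outcomes

A matching model adds finite nonzero Borel measures $\mu$ on $X$ and $\nu$ on $Y$, and continuous reservation utilities $\underline u$ on $X$ and $\underline v$ on $Y$. A *match* is a Borel measure $\lambda$ on $X\times Y$ whose marginals satisfy $\lambda_X\le\mu$ and $\lambda_Y\le\nu$. It is *full* if $\lambda_X=\mu$ and $\lambda_Y=\nu$. An *outcome* $(\lambda,u,v)$ consists of a match and two profiles with

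$$u(x)=\phi(x,y,v(y))\quad\text{on }\operatorname{supp}\lambda,\tag{2}$$

$$u=\underline u\ \text{ on }\operatorname{supp}(\mu-\lambda_X),\qquad v=\underline v\ \text{ on }\operatorname{supp}(\nu-\lambda_Y).\tag{3}$$

It is *stable* if

$$u(x)\ge\phi(x,y,v(y)),\tag{4}$$

$$u(x)\ge\underline u(x),\qquad v(y)\ge\underline v(y)\tag{5}$$

for all $x\in\operatorname{supp}\mu$ and $y\in\operatorname{supp}\nu$. It is *pairwise stable* if $\lambda$ is full and (4) holds for these types. For a full match, (3) is vacuous.

### 2.3 Anchored Menus

A *menu* is a nonempty set $S\subset Y\times\mathbb R$ with bounded prices. It offers buyer $x$ the utility

$$u_S(x)=\sup_{(y,t)\in S}\phi(x,y,t).$$

If $S$ is the graph of a profile $w$, then $u_S=\Phi w$.

The functions $\phi$ and $\psi$ are uniformly continuous on compact sets. It follows that $u_S$ is continuous, with a modulus depending only on a bound for the prices in $S$. It also follows that $\Phi$ and $\Psi$ take continuous profiles as values and are continuous in the supremum norm.

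Fix an initial condition $(x_0,u_0)\in X\times\mathbb R$. Let

$$p(y)=\psi(y,x_0,u_0)$$

be the price at which seller $y$ gives type $x_0$ the utility $u_0$. Let $J$ be a compact interval containing $\phi(x,y,p(y))$ for all $(x,y)$. A menu is *anchored* if $t\ge p(y)$ for all its elements $(y,t)$, with equality for at least one.

**Lemma 1.** *Under Assumption 1, let $S$ be a menu and put $u=u_S$ and $v=\Psi u$.*

*[1.1] We have $v(y)\le t$ for all $(y,t)\in S$, and the continuous profiles $u$ and $v$ implement each other.*

*[1.2] If $S$ is anchored, then $u(x_0)=u_0$ and $u(X)\subset J$.*

*Proof.* [1.1] If $(y,t)\in S$, then $u(x)\ge\phi(x,y,t)$ for every $x$, so $t\ge v(y)$ by (1). Because $\phi$ decreases in the price, this gives $\Phi v\ge u$. Conversely, $v(y)\ge\psi(y,x,u(x))$ for all $(x,y)$, so $u\ge\Phi v$ by (1).

[1.2] Each element $(y,t)$ of $S$ gives buyer $x$ at most $\phi(x,y,p(y))$, and some element gives exactly this amount. These amounts lie in $J$, and for $x=x_0$ they all equal $u_0$. ■

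**Remark 1 (The Implementation Duality).** Applying (1) at every pair $(x,y)$ gives the Galois connection $u\ge\Phi v\iff v\ge\Psi u$. Lemma 1.1, applied to the graph of a bounded profile $w$, shows that $\Phi w$ is continuous and equals $\Phi\Psi\Phi w$, with the outer supremum attained. Together with their mirror images, these statements give Propositions 1–3 of NS. ■

## 3 Existence

Besides the Arzelà–Ascoli theorem, the weak compactness of the probability measures on a compact metric space, and the density of Lipschitz functions among continuous ones, we use one general result. It is the usual consequence of the fixed-point theorem of Fan (1952) and Glicksberg (1952), applied to best replies.

> *Suppose each of two players has a nonempty compact convex strategy set in a locally convex Hausdorff space. Suppose each payoff is jointly continuous and is affine in the player's own strategy. Then the game has a Nash equilibrium in pure strategies.*

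### 3.1 Pairwise Stable Outcomes

**Proposition 1 (NS, Proposition 6).** *Under Assumption 1, suppose $\mu(X)=\nu(Y)$. For every $(x_0,u_0)\in X\times\mathbb R$ there is a pairwise stable outcome $(\lambda,u,v)$ such that $u$ and $v$ are continuous, implement each other, and satisfy $u(x_0)=u_0$. The same holds with any condition $v(y_0)=v_0$ in place of $u(x_0)=u_0$.*

The measures need not have full support, and the distinguished type may lie outside the support.

*Proof.* By symmetry it suffices to treat the condition $u(x_0)=u_0$. Rescale $\mu$ and $\nu$ to be probability measures.

*Step 1: The game.* With $d$ the metric of $Y$, define

$$\rho(y,y')=d(y,y')+\max_{x\in X,\ s\in J}|\psi(y,x,s)-\psi(y',x,s)|.$$

This is a metric, and it is continuous on $Y\times Y$. Let $L$ be the set of functions on $Y$ that are 1-Lipschitz for $\rho$. By construction,

$$u(X)\subset J\implies\Psi u\in L.\tag{6}$$

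Fix $y_*\in Y$. The auctioneer chooses $h$ from the set $H$ of functions that are 2-Lipschitz for $\rho$ and vanish at $y_*$. This set is convex, and it is compact in the supremum norm by Arzelà–Ascoli. Her choice determines the prices

$$w_h=h+\max_{y\in Y}\,[\,p(y)-h(y)\,].$$

The graph of $w_h$ is an anchored menu, and $w_h$ depends continuously on $h$.

The buyers, acting as one player, choose $\lambda$ from the convex and weakly compact set $M$ of probability measures on $X\times Y$ with $\lambda_X=\mu$. The payoffs of the buyers and the auctioneer are, respectively,

$$\int\phi(x,y,w_h(y))\,d\lambda\qquad\text{and}\qquad\int h\,d(\lambda_Y-\nu).$$

Each is affine in the player's own strategy. Both are jointly continuous, since the integrands vary continuously with $h$ in the supremum norm. Hence there is an equilibrium $(\lambda,h)$. Put

$$w=w_h,\qquad u=\Phi w,\qquad v=\Psi u.$$

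By Lemma 1 and (6), the profiles $u$ and $v$ are continuous and implement each other, $u(x_0)=u_0$, $v\le w$, and $v\in L$. In particular, (4) holds everywhere. It remains to prove (2) and $\lambda_Y=\nu$.

*Step 2: The buyers' best reply gives (2).* For $\varepsilon>0$, the open sets $\{x:\phi(x,y,w(y))>u(x)-\varepsilon\}$, indexed by $y\in Y$, cover $X$. Take a finite subcover and send each $x$ to the first $y$ whose set contains it. This defines a strategy in $M$ with payoff at least $\int u\,d\mu-\varepsilon$. Since $\lambda$ is a best reply and $\varepsilon$ is arbitrary,

$$\int[\,u(x)-\phi(x,y,w(y))\,]\,d\lambda\le0.$$

The integrand is continuous and nonnegative, so it vanishes on $\operatorname{supp}\lambda$. At every point of this support we therefore have

$$w(y)=\psi(y,x,u(x))\le v(y)\le w(y).$$

This proves (2), and it shows that $\int(w-v)\,d\lambda_Y=0$.

*Step 3: The auctioneer's best reply clears the market.* The excess demand $z=\lambda_Y-\nu$ has total mass zero, so constants integrate to zero against it. For any $f\in L$, the function $v+f$ is 2-Lipschitz for $\rho$, and so belongs to $H$ after a constant is subtracted. Because $h$ is a best reply,

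$$\int(v+f)\,dz\le\int h\,dz=\int w\,dz.$$

Using Step 2 and $v\le w$, we obtain

$$\int f\,dz\ \le\ \int(w-v)\,dz\ =\ -\int(w-v)\,d\nu\ \le\ 0.$$

The same applies to $-f$, so $\int f\,dz=0$ for all $f\in L$. Every $d$-Lipschitz function is a multiple of a member of $L$, and such functions are dense among the continuous functions on $Y$. Thus $z=0$. ■

### 3.2 Stable Outcomes

Unequal masses and outside options are handled by adding dummy types, as in Chiappori, McCann, and Nesheim (2010) and NS.

**Corollary 1 (NS, Corollary 5).** *Under Assumption 1, for any finite nonzero Borel measures $\mu,\nu$ and any continuous $\underline u,\underline v$, the matching model has a stable outcome.*

*Proof.* Adjoin an isolated point $a$ to $X$, with mass $\nu(Y)+1$, and an isolated point $b$ to $Y$, with mass $\mu(X)+1$. For $x\in X$ and $y\in Y$, set

$$\phi(x,b,t)=\underline u(x)-t,\qquad\phi(a,y,t)=\underline v(y)-t,\qquad\phi(a,b,t)=-t.$$

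The enlarged model satisfies Assumption 1 and its two sides have equal mass. Proposition 1 provides a pairwise stable outcome $(\hat\lambda,u,v)$ with $u(a)=0$ for which (4) holds at every pair.

Since $\hat\lambda(\{a\}\times Y)\le\nu(Y)$, the pair $(a,b)$ has mass at least one, and (2) gives $v(b)=0$. Inequality (4) at $(x,b)$ and at $(a,y)$ now reads $u(x)\ge\underline u(x)$ and $v(y)\ge\underline v(y)$. By (2), equality holds whenever the pair in question lies in $\operatorname{supp}\hat\lambda$.

Let $\lambda$ be the restriction of $\hat\lambda$ to $X\times Y$. Then $\mu-\lambda_X=\hat\lambda(\,\cdot\times\{b\})$ on $X$, so $x\in\operatorname{supp}(\mu-\lambda_X)$ implies $(x,b)\in\operatorname{supp}\hat\lambda$. The same reasoning applies to sellers. Hence $\lambda$ and the restrictions of $u$ and $v$ satisfy (2)–(5). ■

## 4 Discussion

Without quasilinearity, a direct approach runs into a circle. The modulus of continuity of the sellers' utilities depends on the range of the buyers' utilities, and that range depends on which prices are admitted. Anchoring breaks the circle, because $J$ is determined by the initial condition alone, before $H$ is chosen. The shift from $h$ to $w_h$ may well change what buyers demand. This is harmless, since we use translation invariance only for the auctioneer's payoff, where it follows from the equality of the two masses.

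Of the ingredients in the proof of NS, we retain equicontinuity, the compactness of the set of measures, and the dummy types. Finite-market existence, the Demange–Gale lemma, the extension of profiles beyond the supports, the approximation of the measures, and the limit argument for the supports all disappear.

In exchange we invoke a general fixed-point theorem. The Appendix shows that this too can be avoided, at the cost of one passage to the limit. Anchoring again supplies both the bounds and the initial condition, so the theory of finite markets remains unnecessary.

## Appendix

### A.1 A Proof of Proposition 1 without a Fixed-Point Theorem

We use an ascending auction of the kind introduced by Crawford and Knoer (1981), Demange, Gale, and Sotomayor (1986), and Bertsekas (1988). The point is to start it at the prices $p$.

As before, take $\mu$ and $\nu$ to be probability measures and consider the condition $u(x_0)=u_0$. For each $n$, choose types $x_1,\dots,x_n$ and $y_1,\dots,y_n$, depending on $n$ and not necessarily distinct, whose empirical distributions converge weakly to $\mu$ and $\nu$. Such types are obtained by partitioning each space into small cells and rounding the masses of the cells.

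*Step 1: The auction.* Begin with prices $t_j=p(y_j)$ and with everyone unmatched. While there is an unmatched buyer $i$, match him with a seller $j$ who maximizes $\phi(x_i,y_j,t_j)$. If $j$ already had a partner, release that partner and raise $t_j$ by $1/n$.

A matched seller stays matched, and an unmatched seller still has her initial price. Before each step some seller is unmatched, so the menu $\{(y_k,t_k):1\le k\le n\}$ is anchored. By Lemma 1.2, the chosen seller gives the buyer at least $\min J$. Her price before the step is therefore at most $T=\max_{x,y}\psi(y,x,\min J)$. Since also $p\le T$, all prices remain in $[\min p,\,T+1]$.

Each step either matches a new seller or raises a price by $1/n$, so the auction ends, with everyone matched. The last step matches a new seller at her initial price, so the final menu $S_n$ is anchored. Relabel the sellers so that buyer $i$ is matched with seller $i$. After buyer $i$ made his last choice, the price of his partner rose by at most $1/n$ and no price fell. Writing $u_n=u_{S_n}$, we thus have

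$$u_n(x_i)\le\phi(x_i,y_i,t_i-1/n).\tag{7}$$

*Step 2: The limit.* Put $v_n=\Psi u_n$ and $\lambda_n=\frac1n\sum_i\delta_{(x_i,y_i)}$. Lemma 1 gives $u_n=\Phi v_n$, $u_n(x_0)=u_0$, and $v_n(y_i)\le t_i$. By (7), $\psi(y_i,x_i,u_n(x_i))\ge t_i-1/n\ge v_n(y_i)-1/n$. Hence

$$\int[\,v_n(y)-\psi(y,x,u_n(x))\,]\,d\lambda_n\le1/n.\tag{8}$$

The $u_n$ take values in $J$, and they are equicontinuous because the prices are bounded independently of $n$. Along a subsequence, $u_n\to u$ uniformly and $\lambda_n\to\lambda$ weakly. Then $\lambda$ has marginals $\mu$ and $\nu$, and $u(x_0)=u_0$. By the continuity of $\Phi$ and $\Psi$, we have $v_n\to v:=\Psi u$ uniformly and $u=\Phi v$. So the continuous profiles $u$ and $v$ implement each other, and (4) holds.

Finally, (8) gives $\int[\,v(y)-\psi(y,x,u(x))\,]\,d\lambda\le0$. The integrand is continuous and nonnegative, so it vanishes on $\operatorname{supp}\lambda$. This is (2). ■
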